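# A SHORT PROOF OF MEASURABILITY AND INTEGRABILITY FOR MONOTONE SEMILINEAR ELLIPTIC PDES WITH RANDOM INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Kouri and Surowiec that the solution of a coercive, monotone semilinear equation with suitably integrable random data lies in a Bochner space. The hypotheses and the integrability exponent are unchanged. Among the first $n$ points of a dense sequence, we choose the one with the smallest residual. The resulting error bound yields measurability as $n\to\infty$ and integrability for $n=1$. No measurable selection theorem is used, and pointwise existence is proved by a single convex minimization. If the nonlinearity is continuously differentiable for almost every outcome, we also obtain continuous differentiability of the control-to-state map. The adjoint and optimality theory then follows under the original assumptions on the objective.

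**Mathematics Subject Classification.** 49J20, 49J55, 49K20, 47H05, 60H25.

**Keywords and phrases:** Risk-Averse, PDE-Constrained Optimization, Semilinear PDEs, Strong Measurability, Monotone Operators

## Introduction

When the coefficients of a partial differential equation (PDE) are uncertain, so is the cost of any control applied to it. A risk-averse decision maker accounts for this by solving

$$\min_{z\in Z_{\rm ad}}\ \mathcal R[\mathcal J(S(z))]+\wp(z). \tag{1}$$

Here $S(z)$ is the random state produced by a deterministic control $z$, the maps $\mathcal J$ and $\wp$ are the costs of the state and the control, and $\mathcal R$ is a risk measure. A typical state equation is

$$-\nabla\cdot(\kappa(\omega)\nabla u)+c(\omega)u+N(u,\omega)=B(\omega)z+b(\omega)\ \text{ in } D,\qquad \kappa(\omega)\,\partial_n u=0\ \text{ on }\partial D, \tag{2}$$

with $N$ increasing in $u$. This equation is solved separately for each outcome $\omega$. To give (1) a meaning, one must show that the solution is measurable and sufficiently integrable in $\omega$.

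Kouri and Surowiec [11, Thm. 2.1] proved this for a general class of operator equations and built their analysis of (1) on it. They take pointwise solvability from a surjectivity theorem for monotone operators [16, Cor. 32.25], and measurability from Filippov's theorem [2, Thm. 8.2.10]. Measurable multifunctions are also the tool in earlier work on random monotone equations [10] and in the later treatment [13, Lem. 3.5]. More direct arguments are known in narrower settings. The authors of [7, Prop. 2.2] use continuous dependence on the data, with a deterministic nonlinearity and a uniform coercivity constant. The authors of [4, Lem. A.1] use Galerkin approximation for linear equations.

Our aim is to prove the full theorem of [11] from the definitions. The argument rests on the fact that the residual bounds the error. Minimizing the residual over finitely many points therefore produces simple functions that converge to the solution. We also prove pointwise solvability directly, so that neither of the two results quoted in the original proof is needed. The only tools are Hölder's inequality and the existence of minimizers of coercive convex functions on a Hilbert space.

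The ingredients have well-known sources. The residual bound is the standard stability estimate for strongly monotone operators, and versions of it appear in [11, (9), (11)]. Choosing a least index in a dense sequence is the device behind the theorems of Pettis [14] and of Kuratowski and Ryll-Nardzewski [12]. Our solvability proof adapts the proof of Minty's theorem by Simons and Zălinescu [15] (see also [1, Thm. 4.3]), which uses Fitzpatrick's function [6]. We change its quadratic term to accommodate a nonsymmetric linear operator. General surjectivity results based on such functions can be found in [3]. Finally, differentiating for fixed $\omega$ and then applying dominated convergence is familiar for expected costs; see [8, Lem. C.3] and [13, Lem. 3.6]. We apply it to $S$ itself, which removes the Bochner-space continuity hypotheses in [11, Assumption 2.3].

Section 1 fixes notation. Section 2 proves the main result, Theorem 2.1, and then the continuity and differentiability of $S$. Section 3 recovers the results of [11] on minimizers, adjoints and optimality conditions. Section 4 treats a cubic nonlinearity.

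## 1. Notation and Background

Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space and $U\ne\{0\}$ a real separable Hilbert space; in [11], $U=H^1(D)$. Let $Z$ be a real reflexive Banach space, and let $Z_{\rm ad}\subseteq Z$ be nonempty, closed and convex. We write $\langle\cdot,\cdot\rangle$ for duality pairings and $\mathcal L(X,Y)$ for the bounded linear operators from $X$ to $Y$.

A function from $\Omega$ into a Banach space $W$ is *measurable* if it is an a.e. limit of simple functions. The Bochner space $L^r(\Omega;W)$ has norm $\|\cdot\|_r$. Norms without a subscript are taken for fixed $\omega$, and we often suppress $\omega$. A map is *completely continuous* if it sends weakly convergent sequences $z_k\rightharpoonup z$ to sequences converging in norm to its value at $z$.

A set $G\subset U\times U^*$ is *monotone* if $\langle w-y,v-x\rangle\ge0$ for all $(v,w),(x,y)\in G$. It is *maximal monotone* if, in addition, no larger set is monotone. The same terms apply to a multifunction through its graph.

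By the *direct method* we mean that a proper, weakly sequentially lower semicontinuous function on a closed convex subset of a reflexive space attains its minimum whenever it has a bounded minimizing sequence. Closed convex functions have the required semicontinuity.

## 2. Analysis of the State Equation

### 2.1. Assumptions

For $z\in Z$, the state $u=[S(z)](\omega)\in U$ is defined by

$$0\in e(u,z;\omega):=\mathbf A(\omega)u+\mathbf N(u,\omega)-\mathbf B(\omega)z-\mathbf b(\omega). \tag{3}$$

The following two assumptions are those of [11].

**Assumption 2.1** (Pointwise Properties). There are $\gamma>0$ and a random variable $C$ such that, for a.a. $\omega$:

1. $C(\omega)>0$, $\mathbf A(\omega)\in\mathcal L(U,U^*)$, and $\langle\mathbf A(\omega)u,u\rangle\ge C(\omega)\|u\|^{1+\gamma}$ for all $u\in U$;
2. $\mathbf N(\cdot,\omega):U\rightrightarrows U^*$ is maximal monotone and $\mathbf N(0,\omega)=\{0\}$;
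3. $\mathbf B(\omega)\in\mathcal L(Z,U^*)$ is completely continuous and $\mathbf b(\omega)\in U^*$.

**Assumption 2.2** (Integrability). For a.a. $\omega$, the map $\mathbf N(\cdot,\omega)$ is single-valued and continuous. There are exponents

$$1+\frac1\gamma\le s<\infty,\qquad \frac{s}{\gamma(s-1)-1}\le t\le\infty$$

such that $C^{-1}\in L^t(\Omega)$ and $\mathbf B\in L^s(\Omega;\mathcal L(Z,U^*))$, and such that $\mathbf b$, $\mathbf A(\cdot)u$ and $\mathbf N(u,\cdot)$ lie in $L^s(\Omega;U^*)$ for every $u\in U$.

By separability and continuity, it makes no difference whether the exceptional set in item 1 may depend on $u$. We discard a null set so that the pointwise properties hold for every $\omega$.

Item 1 forces $\gamma=1$: replace $u\neq0$ by $\tau u$ and let $\tau\to0$ and $\tau\to\infty$. Hence the exponents of [11],

$$q:=\frac{s\gamma}{1+s/t}\quad\text{and}\quad p:=\frac{sq}{s+q},$$

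are finite and satisfy

$$\frac1q=\frac1s+\frac1t,\qquad \frac1p=\frac1s+\frac1q\le1. \tag{4}$$

We set $\mathcal U:=L^q(\Omega;U)$ and $\mathcal X:=L^p(\Omega)$.

### 2.2. Existence, Measurability and Integrability

We begin with solvability for fixed $\omega$. The result is classical, and we include a proof to keep the main theorem self-contained.

**Proposition 2.1.** *Under Assumption 2.1, for a.a. $\omega$ and every $f\in U^*$, there is exactly one $u\in U$ with $f\in\mathbf A(\omega)u+\mathbf N(u,\omega)$.*

*Proof.* Fix $\omega$ and identify $U^*$ with $U$. After dividing the inclusion by $C$, we may assume $\langle\mathbf Ax,x\rangle\ge\|x\|^2$. Two solutions $u,u'$ satisfy $\langle\mathbf A(u-u'),u-u'\rangle\le0$ by monotonicity of $\mathbf N$, so they coincide.

Let $G$ be the graph of $\mathbf N-f$. We seek $(x,y)\in G$ with $\mathbf Ax+y=0$. Maximal monotonicity says that

$$m(x,y):=\inf_{(v,w)\in G}\langle v-x,w-y\rangle\quad\text{is zero on $G$ and negative off $G$.} \tag{5}$$

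Define

$$\begin{aligned}
P(x,y)&:=\langle x,y\rangle-m(x,y)=\sup_{(v,w)\in G}\{\langle x,w\rangle+\langle v,y\rangle-\langle v,w\rangle\},\\
Q(x,y)&:=\tfrac12\|\mathbf Ax+y\|^2-\langle x,y\rangle\ \ge\ \tfrac12\|\mathbf Ax+y-x\|^2+\tfrac12\|x\|^2 .
\end{aligned}$$

The function $P$ is a supremum of continuous affine functions and is finite on $G$. The continuous quadratic form $Q$ dominates a positive multiple of $\|x\|^2+\|y\|^2$, and in particular is convex. By the direct method, $P+Q$ has a minimizer $(x,y)$.

Put $r:=\mathbf Ax+y$ and let $(v,w)\in G$. Moving from $(x,y)$ toward $(v,w)$ and using the convexity of $P$ gives the first line below. The second uses $P(v,w)=\langle v,w\rangle$ and $P(x,y)\ge\langle x,y\rangle$:

$$\begin{aligned}
0&\le P(v,w)-P(x,y)+\langle r,\mathbf A(v-x)+w-y\rangle-\langle v-x,y\rangle-\langle x,w-y\rangle\\
&\le\langle v-x,w-y\rangle+\langle r,\mathbf A(v-x)+w-y\rangle\\
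&=\langle v-x+r,\ w-y+\mathbf A^*r\rangle-\langle\mathbf Ar,r\rangle .
\end{aligned}$$

Thus $m(x-r,y-\mathbf A^*r)\ge\|r\|^2$. By (5), $r=0$ and $(x,y)\in G$. □

The state $S(z)$ is now defined pointwise, and we can prove the main result.

**Theorem 2.1** ([11, Thm. 2.1]). *Under Assumptions 2.1 and 2.2, $S(z)\in L^q(\Omega;U)$ for every $z\in Z$, and*

$$\|S(z)\|_q\le\|C^{-1}\|_t\,\|\mathbf Bz+\mathbf b\|_s .$$

*Proof.* Write $u=S(z)$. For $v\in U$, coercivity, monotonicity and $e(u,z;\omega)=0$ give $C\|v-u\|^2\le\langle e(v,z;\omega),v-u\rangle$. Hence

$$\|v-u(\omega)\|\le C(\omega)^{-1}\|e(v,z;\omega)\|. \tag{6}$$

Fix a dense sequence $v_1=0,v_2,v_3,\dots$ in $U$. The residuals $\rho_k:=\|e(v_k,z;\cdot)\|$ are random variables by Assumption 2.2. Set $u_n(\omega):=v_k$, where $k$ is the least index minimizing $\rho_k(\omega)$ over $k\le n$. This choice depends only on comparisons among $\rho_1,\dots,\rho_n$, so $u_n$ is a simple function. By (6),

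$$\|u_n-u\|\le C^{-1}\min_{k\le n}\rho_k. \tag{7}$$

For each $\omega$, the right-hand side tends to zero as $n\to\infty$, because $e(\cdot,z;\omega)$ is continuous, vanishes at $u(\omega)$, and the $v_k$ are dense. Thus $u$ is measurable.

For $n=1$, (7) reads $\|u\|\le C^{-1}\|\mathbf Bz+\mathbf b\|$. Hölder's inequality and (4) give the stated bound. □

### 2.3. Continuity and Differentiability

The remaining properties of $S$ follow by dominated convergence, with majorant a multiple of

$$L:=C^{-1}\|\mathbf B\|\in L^q(\Omega).$$

**Proposition 2.2.** *Under Assumptions 2.1 and 2.2, $z_k\rightharpoonup z$ implies $S(z_k)\to S(z)$ both a.e. and in $\mathcal U$.*

*Proof.* Taking $v=[S(z_k)](\omega)$ in (6) yields

$$\|S(z_k)-S(z)\|\le C^{-1}\|\mathbf B(z_k-z)\|\le L\|z_k-z\|. \tag{8}$$

The middle term tends to zero pointwise, and $(z_k)$ is bounded. Dominated convergence applies. □

For differentiability, we need only a pointwise hypothesis.

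**Assumption 2.3** (Pointwise Differentiability). For a.a. $\omega$, the map $\mathbf N(\cdot,\omega):U\to U^*$ is continuously Fréchet differentiable, with derivative $\mathbf N'(\cdot,\omega)$.

**Remark 2.1.** In [11, Assumption 2.3] and [9, Assumption 5.3], $\mathbf A$ and $\mathbf N$ must also act continuously from $\mathcal U$ into $L^s(\Omega;U^*)$, and $\mathbf N'$ must act continuously from $\mathcal U$ into a Bochner space of operators. We use none of these conditions.

We first record the properties of the linearized equation.

**Lemma 2.1.** *Under Assumptions 2.1–2.3, put $T:=\mathbf A+\mathbf N$. For $z\in Z$, the inverse*

$$K(z):=(\mathbf A+\mathbf N'(S(z)))^{-1}\in\mathcal L(U^*,U)$$

*exists a.e. and satisfies $\|K(z)\|\le C^{-1}$. Moreover:*

1. *for a.a. $\omega$, $K(z)$ is the Fréchet derivative of $T^{-1}$ at $\mathbf Bz+\mathbf b$;*
2. *if $z_k\rightharpoonup z$, then $\|K(z_k)-K(z)\|\to0$ a.e.;*
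3. *if $g\in L^s(\Omega;U^*)$, then $K(z)g$ and $K(z)^*g$ belong to $\mathcal U$.*

*Proof.* The derivative of a monotone map is nonnegative, so $\mathbf A+\mathbf N'(S(z))$ is coercive with constant $C$. Proposition 2.1, applied to this operator with zero nonlinearity, gives the inverse. Coercivity gives its bound.

For item 1, put $f:=\mathbf Bz+\mathbf b$ and $u:=S(z)$. For $g\in U^*$, let $\delta:=T^{-1}(f+g)-u$. Then $\|\delta\|\le C^{-1}\|g\|$ by (6), and so

$$\delta-K(z)g=-K(z)\big[\mathbf N(u+\delta)-\mathbf N(u)-\mathbf N'(u)\delta\big]=o(\|g\|).$$

Item 2 follows from Proposition 2.2 and the identity

$$K(z_k)-K(z)=K(z_k)\big[\mathbf N'(S(z))-\mathbf N'(S(z_k))\big]K(z).$$

For item 3, note that $K(z)g$ is the pointwise limit of $n[T^{-1}(f+g/n)-u]$. These functions are measurable by Theorem 2.1, applied with $\mathbf b+g/n$ in place of $\mathbf b$. Consequently, $\langle\phi,K(z)^*g\rangle=\langle g,K(z)\phi\rangle$ is measurable for each fixed $\phi\in U^*$. Expanding in an orthonormal basis of $U$ shows that $K(z)^*g$ is measurable too. Both functions are bounded in norm by $C^{-1}\|g\|\in L^q(\Omega)$. □

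**Proposition 2.3.** *Under Assumptions 2.1–2.3, $S:Z\to\mathcal U$ is Fréchet differentiable with $S'(z)h=K(z)\mathbf Bh$. The map $S':Z\to\mathcal L(Z,\mathcal U)$ is completely continuous, and hence continuous.*

*Proof.* By Lemma 2.1, $h\mapsto K(z)\mathbf Bh$ maps $Z$ into $\mathcal U$. It is bounded because $\|K(z)\mathbf Bh\|\le L\|h\|$. If $0\ne h_k\to0$, then

$$\frac{\|S(z+h_k)-S(z)-K(z)\mathbf Bh_k\|}{\|h_k\|}$$

tends to zero a.e. by Lemma 2.1(1), and is at most $2L$ by (8). It therefore tends to zero in $L^q(\Omega)$, which proves differentiability.

Now let $z_k\rightharpoonup z$, and choose $h_k$ with $\|h_k\|\le1$ and

$$\|S'(z_k)-S'(z)\|_{\mathcal L(Z,\mathcal U)}\le2\,\|(K(z_k)-K(z))\mathbf Bh_k\|_q .$$

The function on the right tends to zero a.e. by Lemma 2.1(2), and its pointwise norm is at most $2L$. Dominated convergence completes the proof. □

## 3. Consequences for the Optimal Control Problem

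We now recover [11, Props. 3.1–3.4], with Assumption 2.3 in its weaker form above. The existence and optimality arguments are the standard ones. Write $F:=\mathcal J\circ S$ and $\Phi:=\mathcal R\circ F+\wp$. The hypotheses on the costs are those of [11].

**Assumption 3.1** (Objective Function).

1. The function $J:U\times\Omega\to\mathbb R$ is Carathéodory, and $[\mathcal J(u)](\omega):=J(u(\omega),\omega)$ defines a continuous map $\mathcal U\to\mathcal X$. The function $\wp:Z\to\mathbb R$ is convex and continuous.
2. Both $J(\cdot,\omega)$, for a.a. $\omega$, and $\mathcal J:\mathcal U\to\mathcal X$ are continuously Fréchet differentiable. For $u,v\in\mathcal U$, we have $J_u(u(\cdot),\cdot)\in L^s(\Omega;U^*)$ and $\mathcal J'(u)v=\langle J_u(u(\cdot),\cdot),v\rangle$.

Note that $s=pq/(q-p)$ by (4). In this section we use two textbook facts from [5, Ch. I]. First, a finite, closed, convex function on a Banach space is locally Lipschitz. Second, $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ and $\partial(\varphi\circ M)=M^*\partial\varphi(M\,\cdot)$ whenever $\varphi$ is finite, convex and continuous, $\psi$ is proper, closed and convex, and $M$ is bounded and linear.

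**Proposition 3.1.** *Under Assumptions 2.1, 2.2 and 3.1(1), let $\mathcal R:\mathcal X\to\mathbb R$ be closed and convex. If $Z_{\rm ad}$ is bounded or $\Phi$ is coercive, then (1) has a minimizer.*

*Proof.* By Proposition 2.2, $\mathcal R\circ F$ is weakly sequentially continuous. Since $\wp$ is weakly lower semicontinuous, the direct method applies. □

Next, define $j(z):=J_u(S(z),\cdot)$ and $\Lambda(z):=K(z)^*j(z)$. Thus $\Lambda(z)$ is the unique solution $\lambda$ of the adjoint equation

$$(\mathbf A+\mathbf N'(S(z)))^*\lambda=J_u(S(z),\cdot)\quad\text{a.e.}$$

**Proposition 3.2.** *Under Assumptions 2.1–2.3 and 3.1, $\Lambda(z)\in\mathcal U$, and $F:Z\to\mathcal X$ is continuously Fréchet differentiable with $F'(z)h=\langle\mathbf B^*\Lambda(z),h\rangle$. If $z_k\rightharpoonup z$, then $\Lambda(z_k)\to\Lambda(z)$ both a.e. and in $\mathcal U$, and $\mathbf B^*\Lambda(z_k)\to\mathbf B^*\Lambda(z)$ in $L^p(\Omega;Z^*)$. In particular, $F'$ is completely continuous.*

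*Proof.* Lemma 2.1(3) gives $\Lambda(z)\in\mathcal U$. Proposition 2.3 and the chain rule show that $F$ is continuously differentiable, with

$$F'(z)h=\langle j(z),K(z)\mathbf Bh\rangle=\langle\mathbf B^*\Lambda(z),h\rangle .$$

For $g\in L^s(\Omega;U^*)$, the operator $v\mapsto\langle g,v\rangle$ from $\mathcal U$ to $\mathcal X$ has norm $\|g\|_s$. Indeed, Hölder's inequality is an equality at $v=\|g\|^{s/q-1}\hat g$, where $\hat g$ is the pointwise Riesz representative of $g$.

Let $z_k\rightharpoonup z$. This norm identity, the continuity of $\mathcal J'$ and Proposition 2.2 give $j(z_k)\to j(z)$ in $L^s(\Omega;U^*)$. The convergence also holds a.e., by continuity of $J_u(\cdot,\omega)$. We have

$$\|\Lambda(z_k)-\Lambda(z)\|\le C^{-1}\|j(z_k)-j(z)\|+\|(K(z_k)-K(z))^*j(z)\|,$$

and both terms on the right tend to zero a.e. The first tends to zero in $L^q(\Omega)$ by Hölder's inequality. The second does so by dominated convergence, with majorant $2C^{-1}\|j(z)\|$. The remaining claims follow from $\|\mathbf B^*\lambda\|_p\le\|\mathbf B\|_s\|\lambda\|_q$. □

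**Proposition 3.3.** *Under Assumptions 2.1–2.3 and 3.1, let $\mathcal R:\mathcal X\to\mathbb R$ be closed and convex. If $z^\star$ solves (1), then some $\vartheta^\star\in\partial\mathcal R(F(z^\star))$ satisfies*

$$\mathbb E\big[\vartheta^\star\langle\mathbf B^*\Lambda(z^\star),z-z^\star\rangle\big]+\wp'(z^\star;z-z^\star)\ge0\qquad\text{for all }z\in Z_{\rm ad}.$$

*Proof.* The function $\varphi(z):=\mathcal R[F(z^\star)+F'(z^\star)(z-z^\star)]+\wp(z)$ is convex and continuous. Let $z\in Z_{\rm ad}$ and $z_\tau:=z^\star+\tau(z-z^\star)$. Since $\mathcal R$ is locally Lipschitz, as $\tau\downarrow0$ we have

$$0\le\Phi(z_\tau)-\Phi(z^\star)=\varphi(z_\tau)-\varphi(z^\star)+o(\tau)\le\tau\big(\varphi(z)-\varphi(z^\star)\big)+o(\tau).$$

Hence $z^\star$ minimizes $\varphi$ over $Z_{\rm ad}$. The sum and chain rules provide $\vartheta^\star\in\partial\mathcal R(F(z^\star))$ and $\eta\in\partial\wp(z^\star)$ such that

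$$\mathbb E[\vartheta^\star F'(z^\star)(z-z^\star)]+\langle\eta,z-z^\star\rangle\ge0\qquad\text{for all }z\in Z_{\rm ad}.$$

Now use Proposition 3.2 and $\langle\eta,z-z^\star\rangle\le\wp'(z^\star;z-z^\star)$. □

## 4. Example

Consider (2) with $N(u)=u^3$ on a bounded Lipschitz domain $D\subset\mathbb R^d$, $d\le3$. Take $U=H^1(D)$ and $Z=L^2(D)$, let $\mathbf B$ be the compact embedding of $Z$ into $U^*$, and let $\mathbf b\in U^*$ be deterministic. Suppose that $\kappa$ and $c$ are lognormal random variables, constant in space. With $C=\min\{\kappa,c\}$, the integrability requirements of Assumption 2.2 hold for all finite $s$ and $t$.

Since $U$ embeds in $L^4(D)$, the operator $\langle\mathbf N(u),v\rangle=\int_Du^3v\,\mathrm dx$ is a continuous cubic polynomial, and hence continuously differentiable. It is monotone. It is also maximal: if $\langle\mathbf N(v)-y,v-x\rangle\ge0$ for all $v$, then setting $v=x+\tau h$ and letting $\tau\downarrow0$ gives $y=\mathbf N(x)$. By Proposition 2.3, $S$ is therefore continuously differentiable into $L^q(\Omega;U)$ for every finite $q$.

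The extra conditions listed in Remark 2.1 fail in this example. The probability space is atomless and $q\le s$, so there is $\xi\in L^q(\Omega)\setminus L^{3s}(\Omega)$. The spatially constant function $u=\xi$ belongs to $\mathcal U$, but $\mathbf N(u)\notin L^s(\Omega;U^*)$.

## 5. Conclusion

Under the hypotheses of [11], measurability and integrability of the state are the two extreme cases of the single estimate (7). Continuity and differentiability with respect to the control can then be checked for fixed $\omega$ and transferred to the Bochner space by dominated convergence. The argument relies on the error bound (6) and on continuity of the residual. We make no claim for nonmonotone equations, and for multivalued nonlinearities we prove only pointwise solvability, as does [11].
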